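# Proximal mediation analysis with a categorical mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables make it possible to learn about natural direct and indirect effects when some confounders are unmeasured. Efficient and multiply robust inference for these effects rests on a nested treatment confounding bridge function, which is known in closed form for normal proxies and a normal mediator. We ask whether this function still exists when the mediator is categorical. For a continuous confounder with normal proxies, we show that it does not, whatever the number of categories and whatever the link function relating the mediator to a linear index in treatment and confounder. Provided that treatment affects the mediator, this holds in every randomised trial, and in observational studies for all but at most one value of the intercept in the propensity score. As a consequence, natural effects have no uniformly root-$n$ consistent estimator, even in designs where total and controlled direct effects have one. When the confounder is bounded, the optimal exponent of convergence is exactly $1/4$, and it is attained by a polynomial version of the proximal hybrid estimator.

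## 1. Introduction

Natural direct and indirect effects split the effect of a treatment into a part that passes through a mediator and a part that does not (Robins & Greenland, 1992; Pearl, 2001). In applications the mediator is often categorical: a participant is employed or unemployed, or a patient's adherence is low, moderate or high. When all confounders are measured this is usually regarded as the easy case, since the mediation formula involves only a finite sum over the mediator.

Dukes et al. (2023) showed how to identify natural effects from two proxies of an unmeasured confounder, extending the work of Miao et al. (2018) and Cui et al. (2024) on total effects. Their theory involves four confounding bridge functions. One of these, $q_1$, reweights the treated so that their mediator follows its distribution under control. It enters the inverse probability weighted estimator, the multiply robust estimator and the efficiency bound. The theory is formulated for discrete as well as continuous mediators, but the worked example in which $q_1$ is shown to exist has a normal mediator. Later work on related estimands also assumes that bridge functions exist (Bai et al., 2025, 2026; Guo et al., 2026).

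General conditions for existence are available in terms of the singular values of a conditional expectation operator (Miao et al., 2018; Ying et al., 2023). It is also known that the solvability of such equations is tied to root-$n$ estimation (Severini & Tripathi, 2012; Zhang et al., 2023; Bennett et al., 2022), and Breunig & Johannes (2016) give rates for linear functionals under assumed smoothness and ill-posedness conditions. These results do not say whether the conditions hold under the mediator models used in practice.

We keep the normal proxies of Dukes et al. (2023) and make the mediator categorical. One might hope that a well-chosen link function would then play the role of the normal distribution. We prove that no link does. We then show that the loss of $q_1$ cannot be repaired by a different estimator, and we find the optimal exponent of convergence for a bounded confounder. The difficulty is specific to natural effects, and it arises even when treatment is randomised.

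The closest earlier argument is that of Stefanski (1989). He observed that functions of a normal mean with unbiased estimators extend to the complex plane, so that the poles of the logistic function prevent exact correction for normal measurement error. That idea handles the logistic link here. It cannot handle all links, because for some links the relevant weights have no poles. Our proof combines the constraint that probabilities sum to one with a growth estimate for shifted meromorphic functions (Halburd & Korhonen, 2006; Chiang & Feng, 2008). To our knowledge, neither the non-existence result nor the resulting rate for natural effects has appeared before.

## 2. Existence of the nested confounding bridge function

### 2.1 Preliminaries

We observe $n$ independent copies of $(Y,A,M,Z,W)$. Here $Y$ is the outcome, $A$ is a binary treatment, $M\in\{1,\dots,k\}$ is the mediator, and $Z$ and $W$ are proxies of a scalar unmeasured confounder $U$. Measured covariates are suppressed; the results on existence apply within each of their strata. Let
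$$\pi_a(u)=\Pr(A=a\mid U=u),\qquad f_a(m\mid u)=\Pr(M=m\mid A=a,U=u),$$
and let $\mu_m(u)=E(Y\mid A=1,M=m,U=u)$. The target is the mediation functional $\psi=E[Y\{1,M(0)\}]$. The natural direct and indirect effects are $\psi-E\{Y(0)\}$ and $E\{Y(1)\}-\psi$.

We use the causal assumptions of Dukes et al. (2023) only through the following consequences.

**Assumption 1** (Proximal mediation model).

1. $\pi_a(u)>0$ and $f_a(m\mid u)>0$ for all $a$, $m$ and $u$.
2. $W\perp (A,M,Z)\mid U$ and $Z\perp (M,Y)\mid A,U$.
3. $\psi=\sum_m E\{\mu_m(U)f_0(m\mid U)\}$.

The next assumption describes the proxies in their simulation study.

**Assumption 2** (Continuous confounder and normal proxies). The density of $U$ is positive on an open interval $\mathcal I$, possibly $\mathbb R$, and zero elsewhere. Furthermore,
$$Z\mid A,U\sim\mathcal N(\epsilon_0+\epsilon_aA+\epsilon_uU,\sigma_z^2),\qquad W\mid U\sim\mathcal N(\lambda_0+\lambda_uU,\sigma_w^2),$$
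where $\epsilon_u$, $\lambda_u$, $\sigma_z$ and $\sigma_w$ are nonzero.

The four confounding bridge functions are defined by
$$E\{Y-h_1(W,M)\mid Z,A=1,M\}=0,\tag{1}$$
$$E\{h_1(W,M)-h_0(W)\mid Z,A=0\}=0,\tag{2}$$
$$E\{(1-A)q_0(Z)\mid W\}=1,\tag{3}$$
$$E\{Aq_1(Z,M)-(1-A)q_0(Z)\mid W,M\}=0.\tag{4}$$
The last two equations are those of Dukes et al. (2023), multiplied through by propensity scores. Throughout, existence includes the requirement that $h_1(W,m)$, $h_0(W)$, $(1-A)q_0(Z)$ or $Aq_1(Z,M)$, as appropriate, has finite variance. Any one of the pairs $(h_1,h_0)$, $(h_1,q_0)$ and $(q_1,q_0)$ identifies $\psi$. Their efficient influence function involves all four functions.

Normal proxies are complete for $U$. Given (3), equation (4) is therefore equivalent to
$$E\{q_1(Z,m)\mid A=1,U=u\}=\omega_m(u),\qquad \omega_m=\frac{r_m}{\pi_1},\qquad r_m(u)=\frac{f_0(m\mid u)}{f_1(m\mid u)},\tag{5}$$
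for each $m$ and almost every $u\in\mathcal I$. For a normal linear mediator and a logistic propensity score, the right-hand side is a sum of exponentials in $u$. This is why $q_1$ has a closed form in that case.

### 2.2 Categorical mediators

**Assumption 3** (Index model for the mediator).

1. $f_a(m\mid u)=g_m(u+\tau a)$, where $g_1,\dots,g_k$ are positive continuous functions on $\mathbb R$ that sum to one.
2. Treatment affects the mediator: $f_0(m\mid u)\ne f_1(m\mid u)$ for some $m$ and some $u\in\mathcal I$.
3. Either the $g_m$ are real analytic, or $\mathcal I$ has length greater than $(k-1)|\tau|$.

Intercepts, cut-points and the nonzero coefficient of $U$ are absorbed into $\tau$ and the $g_m$. The assumption covers logistic, probit and complementary log-log regression, together with their ordinal and binomial versions. The link need not be monotone or differentiable. The third condition prevents the two arms from using unrelated parts of the link, and it is automatic when $U$ is unbounded.

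An entire function $F$ has *finite order* if $|F(z)|\le\exp(|z|^\rho)$ for some $\rho$ and all large $|z|$; its order is the infimum of such $\rho$. We call the law of $(U,Z,W,A,M)$ the *design*. A design is *singular* if, for some $m$, the weight $\omega_m$ does not agree almost everywhere on $\mathcal I$ with any entire function of finite order. Our main result follows.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold.*

*(Part 1) Under Assumption 3, the design is singular whenever treatment is randomised, that is, whenever $\pi_1$ is constant. More generally, fix any measurable function $\xi$ and let $\operatorname{logit}\pi_1(u)=\alpha+\xi(u)$. Then the design is singular for all but at most one value of $\alpha$.*

*(Part 2) In a singular design, no pair $(q_0,q_1)$ solves (3) and (4).*

Proofs are given in the Appendix. The theorem holds however accurate the proxies are, and it places no restriction on the outcome. The results of Dukes et al. (2023) assume that $q_1$ exists, so they are not contradicted. However, their efficiency theory, including its version for randomised trials, does not apply to these designs. The Appendix extends the theorem to proxy errors that merely have a normal component, to Poisson proxies, and to vector-valued confounders.

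### 2.3 Examples

**Example 1** (Logistic mediator). Code a binary mediator as 0 or 1, and let $f_a(1\mid u)=\operatorname{expit}(u+\tau a)$ with $\tau\neq0$. Let $\operatorname{logit}\pi_1$ be linear, and let $U$ be normal or bounded. Then
$$r_m(u)=e^{-\tau m}\,\frac{1+e^{u+\tau}}{1+e^u},$$
which has poles at the odd multiples of $i\pi$. If $\pi_1(u)=\operatorname{expit}(u)$, these cancel and $\omega_m(u)=e^{-\tau m}(e^{-u}+e^{\tau})$. The exceptional intercept in Theorem 2.1 can therefore occur.

Suppose that the intercept is not exceptional and that $\mu_m(u)=\beta_0+\beta_1u+\beta_2m$ with $\beta_2\ne0$. Then $h_1$ and $q_0$ exist in closed form. Equation (2) would require $E\{h_0(W)\mid U\}=\beta_0+\beta_1U+\beta_2\operatorname{expit}(U)$, which is impossible by Lemma A.1. Of the three identification strategies, only the hybrid strategy based on $(h_1,q_0)$ remains.

In contrast, the weights $1/\pi_a(u)$ and $1/\{\pi_a(u)f_a(m\mid u)\}$ are sums of exponentials. Hence $E\{Y(a)\}$ and $E\{Y(a,m)\}$ have treatment bridge functions. When the design is known, total and controlled direct effects are estimated at the root-$n$ rate by weighted sample means.

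**Example 2** (Dichotomised normal mediator). Suppose that a normal linear mediator is replaced by the indicator that it falls below a threshold. The ratio for that category is $\Phi(c-bu)/\Phi(c-bu-b\tau)$, with $b\tau\neq0$. The function $\Phi$ has infinitely many complex zeros, with arguments tending to $\pm\pi/4$ (Olver et al., 2010, §7.13). Each horizontal line thus contains finitely many zeros, and the last one in the direction of $b\tau$ produces a pole of the ratio. These poles have unbounded real parts.

If $\operatorname{logit}\pi_1$ is linear, any zeros of $1/\pi_1$ lie on a single vertical line. The design is then singular for every intercept. In particular, dichotomising the mediator in the simulation study of Dukes et al. (2023) destroys $q_1$ in every covariate stratum.

**Example 3** (Nominal mediator). Let $f_a(m\mid u)=\exp(c_m+\tau_ma+b_mu)/\Lambda_a(u)$, where $\Lambda_a$ is the normalising sum, the $b_m$ are distinct and the $\tau_m$ are not all equal. This model need not satisfy Assumption 3, but the conclusion of Part 1 still holds.

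Indeed, $r_m=e^{-\tau_m}\Lambda_1/\Lambda_0$ is bounded outside a vertical strip. If it were entire of finite order, the Phragmén–Lindelöf principle would make it bounded and hence constant. This would force the $\tau_m$ to be equal. The proof of Part 1 then applies unchanged.

**Example 4** (Limits of the theorem). Take $g_1(x)=\exp(-e^x)$, $g_2=1-g_1$ and $\tau=-\log2$. Then $r_1(u)=\exp(-e^u/2)$ and $r_2=1+r_1$. Both ratios are entire, and the bridge function fails to exist only because they grow too quickly. An argument based on poles alone cannot prove Theorem 2.1.

Finiteness of the number of categories is also needed. For an integer-valued mediator with $g_m(x)\propto\exp\{-(m-x)^2/2\}$ and $\tau=1$, we have $r_m(u)=\exp(u-m+1/2)$. In a randomised trial, $q_1$ then exists.

## 3. Semiparametric inference

### 3.1 Failure of root-$n$ estimation

The absence of $q_1$ rules out particular estimators, but others might exploit the conditional independences in Assumption 1. To exclude this possibility, we allow the estimator to know the whole design.

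Fix a design and a constant $B\ge1$. Let $\mathcal P$ be the set of laws with that design that satisfy Assumption 1, have $0\le Y\le1$, and admit a solution of (1) with $E\{h_1(W,m)^2\}\le B^2$ for all $m$. Infima below are over all functions of the sample, which may depend on the design.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and that the design is singular. Then for every $K>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}P\big(|\hat\psi-\psi|\ge Kn^{-1/2}\big)\ge\tfrac14 .$$

The proof adapts the duality argument behind the necessary condition of Severini & Tripathi (2012). It uses only binary outcomes on which $W$ has no direct effect, and bridge functions that differ from a constant by a small multiple of a trigonometric polynomial. Assuming that $h_1$ is bounded or has many bounded derivatives therefore does not help.

If treatment is randomised, or follows the logistic model of Example 1, then $E\{Y(0)\}$ and $E\{Y(1)\}$ are root-$n$ estimable over $\mathcal P$. The limits on the rate in this section then apply to both the natural direct and the natural indirect effect.

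### 3.2 Rate-optimal estimation

We now determine the size of the loss under a strong form of positivity.

**Assumption 4** (Bounded confounder). The interval $\mathcal I$ is bounded. The density of $U$ and the probabilities $\pi_a(u)$ and $f_a(m\mid u)$ are bounded away from zero on $\mathcal I$.

Let $j=\lfloor\log n/(2\log\log n)\rfloor$. Let $\hat h_1(\cdot,m)$ and $\hat q_0$ be the polynomials of degree at most $j$ that solve
$$\sum_{i=1}^nA_i\mathbb 1(M_i=m)\{Y_i-\hat h_1(W_i,m)\}Z_i^l=0,\qquad \sum_{i=1}^n\{(1-A_i)\hat q_0(Z_i)-1\}W_i^l=0$$
for $l=0,\dots,j$. Define
$$\hat\psi_{\rm poly}=\frac1n\sum_{i=1}^n(1-A_i)\hat q_0(Z_i)\hat h_1(W_i,M_i),$$
and set it to zero if any of these linear systems lacks a unique solution. This is the hybrid estimator of Dukes et al. (2023) with polynomial working models. It uses no knowledge of the link, the propensity score, the law of $U$ or the parameters of the proxies.

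**Theorem 3.2.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(Part 1) If the design is singular, then for every $t>1/4$,*
$$\limsup_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}P\big(|\hat\psi-\psi|\ge n^{-t}\big)\ge\tfrac14 .$$

*(Part 2) If $q_0$ exists, as it does when $\operatorname{logit}\pi_1$ is constant or linear, then for every $t<1/4$,*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\hat\psi_{\rm poly}-\psi|\ge n^{-t}\big)=0 .$$

In every randomised trial satisfying Assumptions 1–4, the optimal exponent is therefore $1/4$. It does not depend on the link, the number of categories or the accuracy of the proxies.

The lower bound compares two laws. Under the first, $Y$ is independent of everything else. Under the second, in a trial, the direct and indirect effects have size at least $n^{-t}$ and cancel exactly. No test can reliably tell the two apart.

## 4. Discussion

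With a continuous latent confounder, a categorical mediator can be much harder to handle than a normal one. This is a reason to avoid dichotomising mediators in a proximal analysis. When the mediator is categorical by nature, the hybrid estimator remains root-$n$ consistent under correct parametric models for $h_1$ and $q_0$. Theorem 3.1 shows that this precision depends on the parametric restriction on $h_1$, since no model for $q_1$ is available to protect against its failure.

The results depend on the smoothness of the measurement error. If $Z-U$ has a Laplace distribution with scale $b$, then in a trial with a logistic mediator (5) is solved by $\omega_m-b^2\omega_m''$. Theorem 3.2 concerns exponents only. Its lower bound is obtained along a subsequence, and the accuracy of the proxies enters through factors $n^{o(1)}$ that may matter at realistic sample sizes. We have not determined the exponent for an unbounded confounder, nor treated general links with an interaction between treatment and confounder.

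## Appendix

### Normal proxies and completeness

Replace $Z$ by $(Z-\epsilon_0-\epsilon_aA)/\epsilon_u$ and $W$ by $(W-\lambda_0)/\lambda_u$. Each function of $Z$ is used within a single treatment arm, so this affects neither the existence of bridge functions nor the value of $\hat\psi_{\rm poly}$. Given $(U,A,M)$, the proxies are now independent normal variables with mean $U$. We continue to call their variances $\sigma_z^2$ and $\sigma_w^2$. For a function $q$ of the proxies, write $E_u$ for expectation given $U=u$, and set $\bar q(u)=E_u(q)$.

A finite signed measure whose convolution with a normal density vanishes is zero, as one sees by taking Fourier transforms. Equations (1)–(4) are each of this form. They are therefore equivalent, in turn, to the following identities almost everywhere on $\mathcal I$:
$$\bar h_1(u,m)=\mu_m(u),\qquad \bar h_0(u)=\sum_mf_0(m\mid u)\bar h_1(u,m),\qquad \pi_0(u)\bar q_0(u)=1,$$
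$$\pi_1(u)f_1(m\mid u)\bar q_1(u,m)=\pi_0(u)f_0(m\mid u)\bar q_0(u).$$
The last two give (5).

Below, $C$ denotes a constant that depends only on the design and $B$, and that may change between occurrences. Factors polynomial in $j\geq1$ are absorbed into $C^j$. The first lemma is classical (Bargmann, 1961; Stefanski, 1989).

**Lemma A.1.** *Let $q$ be a function of $Z$, of $W$, or of both, with $E_{u_0}(q^2)\le b^2<\infty$ for some $u_0\in\mathcal I$. Let $\sigma^{-2}=\sigma_z^{-2}+\sigma_w^{-2}$. Then*
$$\bar q(u)=\sum_{l\ge0}b_l\frac{(u-u_0)^l}{\sigma^l\sqrt{l!}},\qquad\sum_l b_l^2\le b^2,$$
*and $\bar q$ extends to an entire function of order at most 2. If $\mathcal I$ is bounded, the sum $\bar q_j$ of the terms with $l<j$ satisfies $\sup_{\mathcal I}|\bar q-\bar q_j|\le bC^jj^{-j/2}$.*

*Proof.* Let $V$ be the precision-weighted mean of $Z$ and $W$, and let $H_l$ be the orthonormal Hermite polynomials. The likelihood ratio of $u$ against $u_0$ has the expansion
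$$\sum_{l\geq0}\frac{(u-u_0)^l}{\sigma^l\sqrt{l!}}H_l\Big(\frac{V-u_0}{\sigma}\Big),$$
which converges in mean square under $u_0$. Multiply by $q$, take expectations and use Bessel's inequality to obtain the series.

For complex $z$, the Cauchy–Schwarz inequality gives $|\bar q(z)|\le b\exp\{|z-u_0|^2/(2\sigma^2)\}$. The same inequality applied to the tail of the series, with $j!\ge(j/e)^j$, gives the last claim. ∎

### Proof of Theorem 2.1

For a meromorphic function $F$, let $\mathfrak m(R,F)=(2\pi)^{-1}\int_0^{2\pi}\log^+|F(Re^{i\theta})|\,d\theta$. We use two standard facts. Meromorphic functions of Nevanlinna order at most $\rho$ form a field that is closed under translation. For entire $F$, the Nevanlinna order equals the order defined in Section 2.2, and
$$\log^+\max_{|z|=R}|F(z)|\le3\,\mathfrak m(2R,F).\tag{A1}$$

We also use Corollary 2.5 of Chiang & Feng (2008). If $F\not\equiv0$ is meromorphic of finite order $\rho$ and $\eta\neq0$, then for every $\varepsilon>0$,
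$$\mathfrak m\Big(R,\frac{F(z+\eta)}{F(z)}\Big)+\mathfrak m\Big(R,\frac{F(z)}{F(z+\eta)}\Big)=O(R^{\rho-1+\varepsilon}).\tag{A2}$$

The next lemma is the main step. It is related to the difference Picard theorems of Halburd et al. (2014), although here the $g_m$ need not be analytic and positivity is essential. Step 2 adapts the usual grouping of hypergeometric terms into similarity classes (Petkovšek et al., 1996).

**Lemma A.2.** *Under Assumption 3, the ratios $r_1,\dots,r_k$ cannot all extend from $\mathcal I$ to entire functions of finite order.*

*Proof.* Suppose that they do, and let $\rho$ be the largest of their orders. Assumption 3.2 gives $\tau\ne0$ and $k\ge2$. If the $g_m$ are real analytic, the identity $g_m(u)=r_m(u)g_m(u+\tau)$ extends to $\mathbb R$, and we may replace $\mathcal I$ by $\mathbb R$. In either case of Assumption 3.3, the set
$$\mathcal J=\{u:u-l\tau\in\mathcal I\text{ for }l=1,\dots,k\}$$
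is then a nonempty open interval.

Put $s_m(z)=r_m(z-\tau)$, and introduce $g_0\equiv-1$ and $s_0\equiv1$. Then $\sum_{m=0}^kg_m\equiv0$, and $g_m(u-\tau)=s_m(u)g_m(u)$ whenever $u-\tau\in\mathcal I$.

*Step 1: an invariant space of linear relations.* Let $\mathbb F$ be the field of meromorphic functions of order at most $\rho$. Define a map $\Theta$ on $\mathbb F^{k+1}$ by
$$(\Theta v)_m(z)=s_m(z)v_m(z-\tau),\qquad m=0,\dots,k.$$
This map is additive, and $\Theta(Fv)=F(\cdot-\tau)\,\Theta v$ for $F\in\mathbb F$. Let $\mathbf 1=(1,\dots,1)$. For $u\in\mathcal J$ and $0\le l\le k$,
$$\sum_{m=0}^k(\Theta^l\mathbf 1)_m(u)\,g_m(u)=\sum_{m=0}^kg_m(u-l\tau)=0.\tag{A3}$$
Let $\mathcal V$ be the span over $\mathbb F$ of $\mathbf 1,\Theta\mathbf 1,\dots,\Theta^k\mathbf 1$. Every $v\in\mathcal V$ satisfies
$$\sum_{m=0}^kv_m(u)g_m(u)=0\quad\text{for all }u\in\mathcal J\text{ outside a discrete set}.\tag{A4}$$

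In particular $(1,0,\dots,0)\notin\mathcal V$, so the $k+1$ spanning vectors are linearly dependent. Some $\Theta^l\mathbf 1$ with $l\le k$ therefore lies in the span of its predecessors. That span is invariant under $\Theta$, and so it equals $\mathcal V$. Hence $\Theta\mathcal V\subseteq\mathcal V$.

*Step 2: each $s_m$ is a quotient of translates.* Let
$$\mathcal G=\{F(z)/F(z-\tau):F\in\mathbb F,\ F\not\equiv0\},$$
which is a multiplicative group. Let $\mathcal S=\{m:s_m\notin\mathcal G\}$, and note that $0\notin\mathcal S$. We show that $\mathcal S$ is empty.

Take the reduced row echelon basis $\{v^{(d)}:d\in\mathcal D\}$ of $\mathcal V$, where $\mathcal D$ is the set of pivot coordinates. Thus $v^{(d)}_{d'}=\mathbb 1(d=d')$ for $d,d'\in\mathcal D$, and every $v\in\mathcal V$ equals $\sum_{d\in\mathcal D}v_dv^{(d)}$. Applying this to $\mathbf 1$ and to $\Theta v^{(d)}$ gives
$$\mathbf 1=\sum_{d\in\mathcal D}v^{(d)},\qquad \Theta v^{(d)}=s_dv^{(d)}.$$

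If $v^{(d)}_m\not\equiv0$, the second identity shows that $s_m/s_d=v^{(d)}_m(z)/v^{(d)}_m(z-\tau)$ belongs to $\mathcal G$. The nonzero coordinates of $v^{(d)}$ therefore all lie in $\mathcal S$ when $d\in\mathcal S$, and all lie outside $\mathcal S$ otherwise.

By the first identity, $\sum_{d\in\mathcal D\cap\mathcal S}v^{(d)}$ is then the indicator vector of $\mathcal S$. Equation (A4) gives $\sum_{m\in\mathcal S}g_m(u)=0$ for some $u$. All the terms are positive, so $\mathcal S$ is empty.

*Step 3: the order must drop.* By Step 2, (A1) and (A2),
$$\log^+\max_{|z|=R}|s_m(z)|=O(R^{\rho-1+\varepsilon})$$
for all $m$ and all $\varepsilon>0$. If $\rho\ge1$, every $s_m$, and hence every $r_m$, has order at most $\rho-1$. This contradicts the definition of $\rho$.

So $\rho<1$. Each $s_m$ is then bounded, and is therefore a positive constant. Equation (A3) with $l=0,1,2$ gives $\sum_{m=1}^kg_m(u)(s_m-1)^2=0$. Thus $r_m\equiv1$ for all $m$, contrary to Assumption 3.2. ∎

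We can now prove the theorem. If $\pi_1$ is constant, $\omega_m$ is a constant multiple of $r_m$, and Lemma A.2 shows that the design is singular.

For a general propensity score, the weights at intercept $\alpha$ are $\omega_m^\alpha=r_m(1+e^{-\alpha-\xi})$. For $\alpha\ne\alpha'$,
$$r_m=\frac{e^{\alpha}\omega_m^\alpha-e^{\alpha'}\omega_m^{\alpha'}}{e^\alpha-e^{\alpha'}}.$$
If neither design were singular, each $r_m$ would agree with an entire function of finite order almost everywhere on $\mathcal I$, and hence everywhere on $\mathcal I$ by continuity. This contradicts Lemma A.2 and proves Part 1.

For Part 2, suppose that $(q_0,q_1)$ exists. Finite variance implies that, for each $m$, $E_{u_0}\{q_1(Z,m)^2\}<\infty$ for some $u_0\in\mathcal I$. By (5) and Lemma A.1, each $\omega_m$ agrees almost everywhere with an entire function of order at most 2. The design is therefore not singular. ∎

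### Extensions of Theorem 2.1

Normality of $W$ was used only for completeness with respect to integrable functions of $U$. Normality of $Z$ was used only to show that $\bar q_1$ is entire of finite order. This property also holds in the following cases.

1. If an arbitrary independent error $\zeta$ is added to a normal proxy, apply Lemma A.1 to $z\mapsto E\{q_1(z+\zeta,m)\}$. This function is square integrable by Jensen's inequality.
2. If $Z$ is Poisson with a positive mean $\lambda$ that is affine in $U$, the Cauchy–Schwarz inequality gives, for complex $\lambda$,
$$\sum_{z\ge0}\Big|q(z)\frac{e^{-\lambda}\lambda^z}{z!}\Big|\le\{E_{\lambda_0}(q^2)\}^{1/2}\exp\Big(\frac{|\lambda-\lambda_0|^2}{2\lambda_0}\Big).$$
3. Suppose that $U$ has a positive density on $\mathbb R^d$, that $Z$ is multivariate normal with mean affine in $(A,U)$ and fixed nonsingular covariance, and that the mediator index is $b^TU+\tau A$ with $b\ne0$. By Fubini's theorem, (5) holds almost everywhere on almost every line parallel to $b$. The scalar argument applies on such a line.

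### Proof of Theorem 3.1

Let $D_m=A\mathbb 1(M=m)$ and $\nu_m(du)=\Pr(U\in du,D_m=1)$. Fix a category $m$ for which $\omega_m$ has no entire extension of finite order.

Call a function $h(W)$ admissible if $E(h^2)\le1/4$ and $\sup_{\mathcal I}|\bar h|\le1/2$. For admissible $h$, let $P_h$ be the law under which $Y$, given all other variables, is Bernoulli with mean $1/2+D_m\bar h(U)$. This law can be generated by structural equations with independent errors. It belongs to $\mathcal P$, with $h_1(W,M)=1/2+\mathbb 1(M=m)h(W)$. Define
$$\Delta(h)=\int\bar h\,\omega_m\,d\nu_m,\qquad S(h)^2=E\Big(D_m\big[E\{\bar h(U)\mid Z,W,D_m=1\}\big]^2\Big).$$

Then $\psi(P_h)-\psi(P_0)=\Delta(h)$, and the $\chi^2$ divergence between the observed data laws is $4S(h)^2$. If $nS(h)^2\le1/9$, the total variation distance between the laws of the samples is at most $\frac12(e^{4/9}-1)^{1/2}<\frac12$. Le Cam's two-point argument now gives, for every estimator,
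$$nS(h)^2\le\tfrac19\quad\Longrightarrow\quad\max_{P\in\{P_0,P_h\}}P\big\{|\hat\psi-\psi|\ge|\Delta(h)|/2\big\}\ge\tfrac14.\tag{A5}$$

Let $\mathcal T$ be the linear span of $\cos(tW)$ and $\sin(tW)$, $t\in\mathbb R$. Suppose that $|\Delta(h)|\le C\,S(h)$ for all $h\in\mathcal T$. By the Riesz representation theorem, there is a function $q(Z,W)$ with $E(D_mq^2)<\infty$ such that
$$\Delta(h)=E\{D_mq(Z,W)\bar h(U)\}=\int\bar h\,\bar q\,d\nu_m\qquad(h\in\mathcal T).$$
Since $E_u(e^{itW})=e^{itu-t^2\sigma_w^2/2}$, the finite signed measure $(\omega_m-\bar q)\,d\nu_m$ has zero Fourier transform. Hence $\omega_m=\bar q$ almost everywhere. By Lemma A.1, this contradicts the choice of $m$.

For any $K$ there is therefore an $h\in\mathcal T$ with $|\Delta(h)|>6K\,S(h)$. Rescale it so that $|\Delta(h)|=2Kn^{-1/2}$. Then $nS(h)^2\le1/9$, and the rescaled function is admissible for all large $n$. The result follows from (A5). ∎

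### Proof of Theorem 3.2

The proof uses polynomial approximation and unbiased estimation of polynomials in a normal mean, as in Cai & Low (2011). Let $\nu_0(du)=\Pr(U\in du,A=0)$, and let $\nu$ be any of $\nu_0,\dots,\nu_k$. For a polynomial $p$ and an independent standard normal variable $N$, define
$$p^w(x)=E\{p(x+i\sigma_wN)\},\qquad p^z(x)=E\{p(x+i\sigma_zN)\}.$$
These are real polynomials with the same leading term as $p$, and $E_u\{p^w(W)\}=E_u\{p^z(Z)\}=p(u)$.

Suppose that $p$ has degree at most $j$ and unit norm in $L_2(\nu)$. By Assumption 4, $\nu$ dominates a positive multiple of Lebesgue measure on $\mathcal I$. Expanding in the Legendre polynomials of $\mathcal I$ shows that the absolute values of the monomial coefficients of $p$ sum to at most $C^j$. Since $U$ is bounded, $\|(W+i\sigma_wN)^l\|_4\le(C\sqrt l)^l$ for $l\geq1$, and similarly for $Z$. Hence
$$|p(x)|\le C^j(1+|x|)^j\ \ (x\in\mathbb C),\qquad \|p^w(W)\|_4+\|p^z(Z)\|_4\le C^jj^{j/2}.\tag{A6}$$

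For the truncated series $\bar q_j$ of Lemma A.1, the factor $1/\sqrt{l!}$ offsets the growth of these moments, because $l^{l/2}/\sqrt{l!}\le e^{l/2}$. Thus
$$\|\bar q_j^{\,w}(W)\|_4+\|\bar q_j^{\,z}(Z)\|_4\le bC^j.\tag{A7}$$

*Part 1.* Choose $m$ as in the preceding proof. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\nu_m$. They form a basis of $L_2(\nu_m)$, since $\mathcal I$ is bounded. The weight $\omega_m$ is bounded, and we write $c_j=\int\omega_mp_j\,d\nu_m$.

Fix $\eta>0$. We claim that $|c_j|\ge j^{-\eta j}$ for infinitely many $j$. Otherwise (A6) shows that $\sum_jc_jp_j(z)$ converges locally uniformly to an entire function of order at most $1/\eta$. This function equals $\omega_m$ almost everywhere, contrary to the choice of $m$.

For such a $j$, take $h=\gamma p_j^w$ with $\gamma=C_1^{-j}j^{-j/2}$. By (A6), $h$ is admissible when the constant $C_1$ is large enough. We have $\Delta(h)=\gamma c_j$, and by duality
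$$S(h)=\gamma\sup\Big\{\int p_j\,\bar q\,d\nu_m:E\{D_mq(Z,W)^2\}\le1\Big\}.$$
Each $q$ in this set satisfies $E_{u_0}(q^2)\le1/\nu_m(\mathcal I)$ for some $u_0\in\mathcal I$. By Lemma A.1, $\bar q$ is uniformly within $C^jj^{-j/2}$ of a polynomial of degree less than $j$, and $p_j$ is orthogonal to that polynomial. Increasing $C_1$ if necessary, we obtain
$$S(h)\le\gamma C^jj^{-j/2}\le j^{-j}/3.$$

At sample size $n=j^{2j}$, (A5) applies and
$$|\Delta(h)|/2\ge\tfrac12C_1^{-j}j^{-(1/2+\eta)j}=n^{-1/4-\eta/2-o(1)}.$$
Choosing $\eta<2(t-1/4)$ proves Part 1.

*Part 2.* The chosen degree satisfies
$$j^j=n^{1/2+o(1)},\qquad C^j=n^{o(1)},\qquad C^jj^jn^{-1/2}\to0\tag{A8}$$
for every fixed $C\geq1$. For the last claim, put $L=\log n$. The logarithm of $C^jj^jn^{-1/2}$ is at most $L\{\log C-\log(2\log L)\}/(2\log L)$, which tends to $-\infty$.

Apply Lemma A.1 to $h_1(\cdot,m)$ and to $q_0$, in each case at a point $u_0$ where the conditional second moment does not exceed its average. This gives polynomials $\mu_m^*$ and $v^*$ of degree less than $j$ with
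$$\sup_{\mathcal I}|\mu_m-\mu_m^*|+\sup_{\mathcal I}|1/\pi_0-v^*|\le C^jj^{-j/2},\tag{A9}$$
where null sets are ignored. By (A7), the polynomials $h_m^*=(\mu_m^*)^w$ and $q^*=(v^*)^z$ have $L_4$ norms at most $C^j$. All these bounds are uniform over $\mathcal P$.

Let $p_{m0},\dots,p_{mj}$ be the orthonormal polynomials of $\nu_m$, for $m=0,\dots,k$. Write
$$\hat h_1(\cdot,m)=h_m^*+\sum_{l=0}^j\theta_{ml}\,p_{ml}^w,\qquad \hat q_0=q^*+\sum_{l=0}^j\theta_{0l}\,p_{0l}^z.$$
Let $\mathbb P_n$ denote the sample average. The estimating equations are equivalent to $G_m\theta_m=e_m$ for $m=0,\dots,k$, where for $m\ge1$
$$(G_m)_{ll'}=\mathbb P_n\{D_mp_{ml}^z(Z)p_{ml'}^w(W)\},\qquad e_{ml}=\mathbb P_n[D_mp_{ml}^z(Z)\{Y-h_m^*(W)\}],$$
and
$$(G_0)_{ll'}=\mathbb P_n\{(1-A)p_{0l}^w(W)p_{0l'}^z(Z)\},\qquad e_{0l}=\mathbb P_n[p_{0l}^w(W)\{1-(1-A)q^*(Z)\}].$$

By Assumption 1.2, the expectation of each $G_m$ is the identity matrix. By (A6), its entries have standard deviation at most $C^jj^jn^{-1/2}$. It follows from (A8) that $\|G_m^{-1}\|\le2$ with probability tending to one.

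Assumption 1.2 also gives
$$E(e_{ml})=\int p_{ml}(\mu_m-\mu_m^*)\,d\nu_m\quad(m\ge1),\qquad E(e_{0l})=\int p_{0l}(1/\pi_0-v^*)\,d\nu_0.$$
By (A9), these means are at most $C^jj^{-j/2}$ in absolute value. By (A6)–(A8), the standard deviations are at most $C^jj^{j/2}n^{-1/2}\le C^jj^{-j/2}$. Therefore
$$\max_{0\le m\le k}\|\theta_m\|=O_p(C^jj^{-j/2}).\tag{A10}$$

Finally, substitute the expansions of $\hat h_1$ and $\hat q_0$ into $\hat\psi_{\rm poly}$. The term that contains no coefficient $\theta$ is $\mathbb P_n\{(1-A)q^*(Z)h_M^*(W)\}$. Its standard deviation is at most $C^jn^{-1/2}$. By (A9) and Assumption 1.3, its mean is
$$\sum_{m=1}^kE\{\pi_0(U)v^*(U)f_0(m\mid U)\mu_m^*(U)\}=\psi+O(C^jj^{-j/2}).$$

Each of the remaining $O(j^2)$ terms is the product of one or two coefficients $\theta$ and an average
$$\mathbb P_n\{(1-A)\mathbb 1(M=m)\,v^z(Z)\,p^w(W)\},\qquad v\in\{v^*,p_{00},\dots,p_{0j}\},\quad p\in\{\mu_m^*,p_{m0},\dots,p_{mj}\}.$$
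This average has mean $E\{\pi_0(U)f_0(m\mid U)v(U)p(U)\}=O(C^j)$ and standard deviation at most $C^jj^jn^{-1/2}=o(1)$. The sum of the absolute values of all these averages is thus $O_p(C^j)$.

Combining these bounds with (A10) gives $\hat\psi_{\rm poly}-\psi=O_p(C^jj^{-j/2})$, uniformly over $\mathcal P$. By (A8), $C^jj^{-j/2}=n^{-1/4+o(1)}$, which proves Part 2. ∎
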